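# What One Block Tells Us About Doubling Tricks for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Doubling Trick removes the horizon $T$ from the input of a bandit algorithm by restarting it on blocks of growing length. Besson and Kaufmann (2018) showed that geometric restarts keep regret bounds of order $T^\gamma(\log T)^\delta$ when $\gamma>0$, that they lose logarithmic bounds, and that exponential restarts keep logarithmic bounds. We derive these results from one short lemma, which compares the regret of a single block with the increase of the target bound over a neighbouring block. Each theorem then reduces to the limit of one ratio. The same argument removes a hypothesis, improves two constants and corrects a third.

**Keywords:** Multi-Armed Bandits; Anytime Algorithms; Doubling Trick; Telescoping.

## 1 Introduction

In a Multi-Armed Bandit problem, a learner pulls one of $K$ arms in each round and sees only the reward of that arm. Many algorithms are tuned with the total number of rounds, which is often unavailable. The Doubling Trick guesses this number, and restarts with a larger guess whenever the current one runs out.

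Formally, arm $k$ yields $Y_{k,t}$ in round $t$. An algorithm $\mathcal A$ that pulls $A(1),A(2),\dots$ has regret
$$R_T(\mathcal A)=\max_{k}\ \mathbb E\Big[\sum_{t=1}^T\big(Y_{k,t}-Y_{A(t),t}\big)\Big].$$
In the *stochastic* setting, the problem is fixed and the reward vectors are i.i.d., with means $\mu_k$. In the *adversarial* setting, $R_T$ denotes the supremum of this quantity over oblivious reward streams in $[0,1]$. All upper bounds below hold in both settings. We write $\mathcal A_n$ for the algorithm tuned to horizon $n$, and put
$$r(n)=R_n(\mathcal A_n),\qquad r(0)=0,\qquad \varphi(t)=t^\gamma(\log t)^\delta ,$$
with $(\log t)^0=1$. The guarantees of interest have the form
$$r(n)\le c\,\varphi(n)+f(n)\quad(n\ge1),\qquad c>0,\quad f=o(\varphi).\tag{1}$$

Which of these guarantees survive restarting? The main result of Besson and Kaufmann (2018), cited below as [BK], answers this in three parts, their Theorems 4, 5 and 7. We give one simpler proof of all three, and of their complementary lower bounds, Theorems 9 and 11. Our theorems carry the same numbers as theirs.

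The proofs in [BK] compute the number of restarts, bound every block by an explicit inequality, estimate the resulting series, and treat $f$ separately. They are supported by an appendix of six auxiliary lemmas. We start instead from the bound $\Phi(T)$ to be proved, and ask whether *the growth of $\Phi$ over one block pays for the next block*. This only has to hold in the limit, where the integer parts and $f$ have no effect. The number of restarts is never computed, and the only sum telescopes.

Our statements imply those of [BK], except in cases where the printed statements are false. These concern one constant in Theorem 7 and some small values of $T$ in Theorems 5 and 9.

Section 2 presents the lemma. Sections 3 and 4 apply it to geometric and exponential sequences. Section 5 gives matching examples and the counterexamples just mentioned. The appendix contains the standard block decomposition and two complements.

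## 2 Doubling Tricks

A *doubling sequence* is a non-decreasing, unbounded sequence of positive integers $(T_i)_{i\ge0}$. Set $T_{-1}=0$. Block $i$ consists of the rounds $T_{i-1}<t\le T_i$, and has length $n_i=T_i-T_{i-1}$.

> **Algorithm 1: the anytime algorithm $\mathcal A'$.**
> For $i=0,1,2,\dots$, play block $i$ with a fresh copy of $\mathcal A_{n_i}$, skipping empty blocks.

**Related work.** The trick goes back to Auer et al. (1995). Its textbook analysis, for $\sqrt T$ bounds and blocks of length $2^i$, sums a geometric series (Cesa-Bianchi and Lugosi, 2006). Auer and Ortner (2010) used horizons $2^{2^i}$ for logarithmic bounds. Later applications repeat the summation for ratio $2$ with an unspecified constant (Deng et al., 2026, App. E.5), or quote [BK] for the general statement (Sun et al., 2025, App. E). We know of no other proof in the generality of [BK].

Our tools are classical. Lemma 1 is the decomposition of [BK, Lemma 2], reproved here. Lemma 2 is the Stolz–Cesàro argument with a shift of one index. A similar $\varepsilon$-argument handles the remainder $f$ in [BK, Lemma 17], and our saving comes from applying it to the whole regret. Sums are bounded through the increments of a square root in Auer et al. (2002, Lemma 3.5) and Jaksch et al. (2010, Lemma 19). The ratio $b^2/(b-1)$ is familiar from online bidding (Chrobak and Kenyon-Mathieu, 2006).

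**Tools for the regret analysis.** Let $S_i=r(n_0)+\dots+r(n_i)$. The first lemma, proved in Appendix A, says that regrets add over blocks.

**Lemma 1 (Blocks).** *If $T\le T_i$, then $R_T(\mathcal A')\le S_i$. In the stochastic setting, if $T\ge T_i$, then $R_T(\mathcal A')\ge S_i$.*

**Lemma 2 (One Block Suffices).** *Let $\Phi:[1,\infty)\to[0,\infty)$ be non-decreasing and unbounded. Let $\lambda>0$, and put $\Delta_i=\Phi(T_i)-\Phi(T_{i-1})$ for $i\ge1$.*

**(U)** *If $r(n_{i+1})\le(\lambda+o(1))\Delta_i$ as $i\to\infty$, then there is an increasing $g=o(\Phi)$ such that*
$$R_T(\mathcal A')\le\lambda\Phi(T)+g(T)\qquad\text{for all }T\ge1.$$

**(L)** *In the stochastic setting, if $r(n_i)\ge(\lambda-o(1))\Delta_{i+1}$, then*
$$\liminf_{T\to\infty}R_T(\mathcal A')/\Phi(T)\ge\lambda.$$
*Moreover, for some $c'>0$, we have $R_T(\mathcal A')\ge c'\Phi(T)$ at every $T$ where the regret is nonzero.*

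**Proof.** Fix $0<\varepsilon<\lambda$. For $T\ge T_0$, choose $i$ with $T_i\le T<T_{i+1}$.

(U) The constant
$$C_\varepsilon=S_1+\sum_{j\ge1}\big(r(n_{j+1})-(\lambda+\varepsilon)\Delta_j\big)^+$$
is finite, since only finitely many terms are nonzero. By Lemma 1 and telescoping,
$$R_T(\mathcal A')\le S_{i+1}\le C_\varepsilon+(\lambda+\varepsilon)\sum_{j=1}^i\Delta_j\le C_\varepsilon+(\lambda+\varepsilon)\Phi(T).$$
The final bound also holds for $T<T_0$, as $S_0\le C_\varepsilon$. So we may take $g(T)=\inf_\varepsilon\,(C_\varepsilon+\varepsilon\Phi(T))$, which is non-decreasing and $o(\Phi)$. Adding $1-1/T$ makes it strictly increasing.

(L) We have $r(n_j)\ge(\lambda-\varepsilon)\Delta_{j+1}$ for all but finitely many $j$. Hence, for a constant $C'_\varepsilon$,
$$R_T(\mathcal A')\ge S_i\ge(\lambda-\varepsilon)\Phi(T_{i+1})-C'_\varepsilon\ge(\lambda-\varepsilon)\Phi(T)-C'_\varepsilon.$$
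This gives the lower limit. Thus $c'=\lambda/2$ works for all but finitely many $T$, and a smaller $c'$ covers those exceptions at which the regret is positive. ∎

The constant $C_\varepsilon$ can only grow when $r$ is replaced by an upper bound. Below we check (U) for the right side of (1) itself. So $g$ can be chosen to depend only on that bound and on the sequence, uniformly over algorithms and problems.

To apply the lemma we use one substitution. If $x\to\infty$ and $y\sim\kappa x^p$ with $\kappa,p>0$, then $\log y\sim p\log x$, and so
$$\varphi(y)\sim\kappa^\gamma p^\delta\,x^{p\gamma}(\log x)^\delta.\tag{2}$$

## 3 What the Geometric Doubling Trick Keeps and Loses

**Definition 3 (Geometric Sequence).** For an integer $T_0\ge1$ and a real $b>1$, let $T_i=\lfloor T_0b^i\rfloor$. Then
$$T_{i+1}\sim bT_i,\qquad n_{i+1}\sim(b-1)T_i.\tag{3}$$

This section uses no other property of the sequence.

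### 3.1 Keeping an Upper Bound with Geometric Horizons

**Theorem 4.** *Assume (1) with $0<\gamma<1$ and $\delta\ge0$. For every geometric sequence, there is an increasing $g=o(\varphi)$ such that, for all $T\ge1$,*
$$R_T(\mathcal A')\le\ell\,c\,T^\gamma(\log T)^\delta+g(T),\qquad \ell=\frac{b^\gamma(b-1)^\gamma}{b^\gamma-1}.$$

For $\delta=0$ this is the loss in [BK]. For $\delta>0$, their theorem requires $T_0(b-1)>1$, and its loss has the additional factor
$$\left(\frac{\log(T_0(b-1)+1)}{\log(T_0(b-1))}\right)^{\delta}>1.$$
Neither is needed, and $f$ need not be monotone.

### 3.2 Losing a Logarithm with Geometric Horizons

**Theorem 5.** *In the stochastic setting, assume $r(n)\ge c(\log n)^\delta$ for all $n\ge1$, with $c,\delta>0$. For every geometric sequence,*
$$\liminf_{T\to\infty}\frac{R_T(\mathcal A')}{(\log T)^{\delta+1}}\ge\frac{c}{(\delta+1)\log b}.$$
*Moreover, for some $c'>0$, we have $R_T(\mathcal A')\ge c'(\log T)^{\delta+1}$ whenever the regret is nonzero.*

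The range stated in [BK] is $T\ge T_1$. There the regret is at least $r(n_0)+r(n_1)$, which is positive if either block has length at least $2$. This leaves only $T_0=1$ with $b<3$, where the regret can indeed vanish at first (Section 5).

### 3.3 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Take $\Phi=\varphi$. By (1), (2) and (3),
$$r(n_{i+1})\le\big(c(b-1)^\gamma+o(1)\big)\varphi(T_i),\qquad \Delta_i\sim(1-b^{-\gamma})\,\varphi(T_i).$$
Apply (U) with $\lambda=c(b-1)^\gamma/(1-b^{-\gamma})=\ell c$. ∎

**Proof of Theorem 5.** Take $\Phi(t)=(\log t)^{\delta+1}$. By (3), $\log n_i\sim\log T_i$ and $\log T_{i+1}-\log T_i\to\log b$. Using the mean value theorem for $x\mapsto x^{\delta+1}$, we get
$$r(n_i)\ge(c-o(1))(\log T_i)^\delta,\qquad \Delta_{i+1}\sim(\delta+1)(\log b)(\log T_i)^\delta.$$
Apply (L). ∎

## 4 What Does the Exponential Doubling Trick Keep?

**Definition 6 (Exponential Sequence).** For an integer $T_0\ge1$ and reals $a,b>1$, let $T_i=\lfloor (T_0/a)\,a^{b^i}\rfloor$. Then
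$$n_{i+1}\sim T_{i+1}\sim\kappa\,T_i^{\,b},\qquad\text{where }\kappa=(a/T_0)^{b-1}.\tag{4}$$

Again, no other property of the sequence is used.

### 4.1 Keeping an Upper Bound with Exponential Horizons

**Theorem 7.** *Assume (1) with $0\le\gamma<1$ and $\delta\ge0$, not both zero. For every exponential sequence, there is an increasing $g(t)=o(t^{b\gamma}(\log t)^\delta)$ such that, for all $T\ge1$,*
$$R_T(\mathcal A')\le\ell\,c\,T^{b\gamma}(\log T)^\delta+g(T),\qquad
\ell=\begin{cases}\dfrac{b^{2\delta}}{b^\delta-1}&\text{if }\gamma=0,\\[2mm] \kappa^\gamma b^\delta&\text{if }\gamma>0.\end{cases}$$

In particular, a bound of order $(\log T)^\delta$ is kept, with loss $4$ when $b=2^{1/\delta}$.

**Remark 8.** For $\delta>0$, the loss in [BK] is $\kappa^\gamma b^{2\delta}/(b^\delta-1)$. Ours is the same for $\gamma=0$ and smaller for $\gamma>0$.

For $\delta=0$, their loss is
$$\ell_{\rm BK}=1+\frac1{\gamma\log a\,\log b},$$
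which is finite only for $\gamma>0$. Theorem 7 implies their bound whenever $\kappa^\gamma\le\ell_{\rm BK}$, and in particular whenever $T_0\ge a$. Their bound is also trivially true when $b\gamma>1$, since regret is $O(T)$. In all remaining cases it is false, as Section 5 shows.

### 4.2 A Lower Bound with Exponential Horizons

**Theorem 9.** *In the stochastic setting, assume $r(n)\ge cn^\gamma$ for all $n\ge1$, with $c>0$ and $0<\gamma\le1$. For every exponential sequence, there is $c'>0$ such that*
$$R_T(\mathcal A')\ge c'\,T^{\gamma/b}$$
*for all $T\ge T_0$, and for every smaller $T$ at which the regret is nonzero.*

### 4.3 Proofs of Theorems 7 and 9

**Proof of Theorem 7.** Take $\Phi(t)=t^{b\gamma}(\log t)^\delta$. By (1), (2) and (4),
$$r(n_{i+1})\le\big(c\kappa^\gamma b^\delta+o(1)\big)\Phi(T_i).$$
Also $T_{i-1}/T_i\to0$ and $\log T_{i-1}/\log T_i\to1/b$. So $\Delta_i/\Phi(T_i)$ tends to $1-b^{-\delta}$ if $\gamma=0$, and to $1$ if $\gamma>0$. Apply (U) with $\lambda=\ell c$. ∎

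**Proof of Theorem 9.** Take $\Phi(t)=t^{\gamma/b}$. By (4),
$$r(n_i)\ge(c-o(1))T_i^\gamma,\qquad \Delta_{i+1}\sim\kappa^{\gamma/b}T_i^\gamma.$$
Apply (L), and note that $R_T(\mathcal A')\ge r(T_0)>0$ for $T\ge T_0$. ∎

## 5 Examples

The proofs above do not depend on this section. Throughout it there are two arms: a good one that always pays $1$, and a bad one that always pays $0$.

### 5.1 The Constant Losses Are Attained

**Proposition 10.** *The loss in Theorem 4 cannot be lowered. Neither can the loss in Theorem 7 when $b\gamma<1$.*

**Proof.** Let $\mathcal A_n$ pull the bad arm for its first $r(n)=\min(n,\lfloor c\varphi(n)\rfloor)$ rounds, and the good arm afterwards. Then (1) holds with $f=0$, and $r(n)\sim c\varphi(n)$. The computations for Theorems 4 and 7 therefore give $r(n_{i+1})\sim\ell c\,\Delta_i$. At time $t_i=T_i+r(n_{i+1})$, telescoping yields
$$R_{t_i}(\mathcal A')=S_{i+1}\sim\ell c\,\Phi(T_i).\tag{5}$$
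In the stated cases $\Phi(t)=o(t)$. Hence $t_i\sim T_i$ and $\Phi(t_i)\sim\Phi(T_i)$. ∎

### 5.2 The Corrections Are Necessary

**The constant for $\delta=0$.** Suppose $\kappa^\gamma>\ell_{\rm BK}$. If $b\gamma<1$, Proposition 10 contradicts the bound with loss $\ell_{\rm BK}$. For instance, $\gamma=1/4$, $b=2$, $T_0=1$ and $a=256$ give a true loss of $4$, whereas $\ell_{\rm BK}\approx2.04$.

If $b\gamma=1$, then (5) still holds, and $t_i\sim(1+c\kappa^\gamma)T_i$. So $R_{t_i}(\mathcal A')/(ct_i)$ tends to $\kappa^\gamma/(1+c\kappa^\gamma)$, which exceeds $\ell_{\rm BK}$ for small $c$.

**Small horizons.** Let $\mathcal A_n$ pull the good arm once and then always the bad arm, so that $r(n)=n-1\ge\log n$. With $T_i=2^i$, the regret is zero at $T=T_1=2$. Thus Theorem 5 cannot be asserted for all $T\ge T_1$.

Now change $\mathcal A_1$ to pull the bad arm. Then $r(n)\ge n^\gamma/2$ for all $n\ge1$, but $R_1(\mathcal A')=0$ when $T_0\ge2$. Thus Theorem 9 cannot be asserted for all $T\ge1$.

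## 6 Conclusion

The cost of a Doubling Trick can be read from one ratio: the regret of a block, divided by the growth of the target bound over an adjacent block. The preceding block gives upper bounds, and the following block gives lower bounds. Table 1 lists the resulting leading terms.

| Bound on $r(T)/c$ | Geometric sequence | Exponential sequence |
|---|---|---|
| $(\log T)^\delta$, $\delta>0$ | Lost: at least $\dfrac{(\log T)^{\delta+1}}{(\delta+1)\log b}$ (Theorem 5) | Kept: at most $\dfrac{b^{2\delta}}{b^\delta-1}(\log T)^\delta$ (Theorem 7) |
| $T^\gamma(\log T)^\delta$, $0<\gamma<1$ | Kept: at most $\dfrac{b^\gamma(b-1)^\gamma}{b^\gamma-1}T^\gamma(\log T)^\delta$ (Theorem 4) | At most $\kappa^\gamma b^\delta\,T^{b\gamma}(\log T)^\delta$ (Theorem 7) |

*Table 1: Leading terms of $R_T(\mathcal A')/c$. Each entry assumes a bound on $r$ in the same direction.*

By Proposition 10, the exponent $b\gamma$ in the last entry is attained when it is below $1$. Any improvement for a particular algorithm must therefore use more than its guarantee (1).

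## Appendix A. Proof of Lemma 1, "Blocks"

In the stochastic setting,
$$R_T(\mathcal A')=\sum_{t\le T}\mathbb E\big[\max_k\mu_k-\mu_{A(t)}\big].$$
The terms are non-negative. Those of block $j$ add up to $r(n_j)$, because a fresh copy of $\mathcal A_{n_j}$ faces the same i.i.d. problem. So the regret is non-decreasing in $T$ and equals $S_i$ at $T=T_i$. Both claims follow.

In the adversarial setting, fix the streams, an arm $k$ and a time $T\le T_i$. Replace all rewards after round $T$ by zero. The original regret against $k$ at time $T$ equals the new regret against $k$ at time $T_i$. On block $j$, a fresh copy of $\mathcal A_{n_j}$ faces oblivious streams in $[0,1]$, so its expected regret against $k$ is at most $r(n_j)$. Add over $j\le i$, and take the supremum over $k$ and the streams. ∎

## Appendix B. A Polynomial Lower Bound with Geometric Horizons

The following bound appears in [BK] with a remainder $O(\log T)$.

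**Theorem 11.** *In the stochastic setting, assume $r(n)\ge cn^\gamma$ for all $n\ge1$, with $c>0$ and $0<\gamma<1$. For every geometric sequence,*
$$R_T(\mathcal A')\ge\ell_0\,c\,T^\gamma-O(1),\qquad \ell_0=\frac{(b-1)^\gamma}{b^\gamma(b^\gamma-1)}.$$

**Proof.** Take $\Phi(t)=t^\gamma$. We have $n_j=(1-1/b)T_j+O(1)$ and $T_{j+1}=bT_j+O(1)$. The mean value theorem then gives
$$n_j^\gamma=\ell_0\Delta_{j+1}+O(T_j^{\gamma-1}).$$
These errors are summable. For $T_i\le T<T_{i+1}$, Lemma 1 and telescoping yield
$$R_T(\mathcal A')\ge S_i\ge\ell_0c\,T_{i+1}^\gamma-O(1)\ge\ell_0c\,T^\gamma-O(1).\qquad∎$$

## Appendix C. Two Bounds Without Remainder

For $T>T_0$, telescoping also gives the special cases with $f=g=0$ in [BK, Corollary 10 and Remark 8]. Assume $r\le c\Phi$, and let $T_i=\lfloor x_i\rfloor$, in either of these cases:

- $\Phi(t)=\sqrt t$, $\;x_i=T_02^i$ and $\ell=\sqrt2/(\sqrt2-1)$;
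- $\Phi(t)=\log t$, $\;x_i=T_0^{b^i}$ with $T_0\ge2$, and $\ell=b^2/(b-1)$.

In the first case, $n_{j+1}=x_j$ and $2\le\ell$. In the second, $n_{j+1}\le x_j^b$ and $1+b\le\ell$. So in both,
$$S_1\le\ell c\,\Phi(x_0),\qquad r(n_{j+1})\le\ell c\,\big(\Phi(x_j)-\Phi(x_{j-1})\big)\quad(j\ge1).$$
If $T_i<T\le T_{i+1}$, then $x_i<T$, and therefore
$$R_T(\mathcal A')\le S_{i+1}\le\ell c\,\Phi(x_i)\le\ell c\,\Phi(T).\qquad∎$$
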